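\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sk}{\mathsf k}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

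\title{Optimal batch sampling of Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many independent trajectories of a Schr\"odinger bridge can be simulated from $n$ samples of its target measure. We require the whole batch to be close in total variation to an i.i.d.\ sample of the bridge on $[0,\tau]$. For a known subgaussian source and any compactly supported target, the answer is $n/\lambda_\tau$ to first order, where $\lambda_\tau$ is the norm of an explicit operator. At $\tau=1$ this equals $(1-\rho^2)n$, where $\rho$ is the maximal correlation between the endpoints. No method does better in the local minimax sense. We attain the optimum, with error $n^{-1/2+o(1)}$, by correcting the potential of the Sinkhorn bridge of Pooladian and Niles-Weed after each trajectory. Without the correction, the Sinkhorn bridge yields only $o(n)$ trajectories. As $\tau\to1$ its threshold is $\sqrt n\vee n(1-\tau)^{\sk/4}$, where $\sk$ is the intrinsic dimension of the target.
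\end{abstract}

\section{Introduction}

A fitted stochastic model is rarely simulated only once. One draws a batch of trajectories and passes it to another procedure, which may form a confidence interval, calibrate a test, or train a second model. The guarantees of that procedure usually assume that the trajectories are independent draws from the true process. Simulated trajectories share the error of the fit, so this assumption can fail even when each of them is very accurate.

We study this issue for the \emph{Schr\"odinger bridge} $\sP^\star$, the process closest in relative entropy to Brownian motion of volatility $\eps$ among those with initial law $\mu$ and terminal law $\nu$. Suppose that $\mu$ is known and that we observe $Y_1,\dots,Y_n\sim\nu$. The \emph{Sinkhorn bridge} of \citet{PNW} solves one entropic optimal transport problem, which gives a potential $\hat g\in\R^n$. It then runs the diffusion
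\begin{equation}\label{eq:sde}
\dd X_t=\frac{\sum_j p_t^{g}(X_t)_j\,Y_j-X_t}{1-t}\,\dd t+\sqrt\eps\,\dd B_t,\qquad
p_t^g(z)_j\propto \exp\Bigl(\frac{g_j}{\eps}-\frac{|z-Y_j|^2}{2(1-t)\eps}\Bigr),
\end{equation}
with $g=\hat g$ and $X_0\sim\mu$, where $p^g_t(z)$ is normalized to be a probability vector. They bound the error in the law of one trajectory on $[0,\tau]$, for $\tau<1$. They also point out (their Remark~3.3) that a single fit can be simulated as often as one likes, whereas the sampler of \citet{Stromme} spends a new data set on every trajectory.

This leads to our question. \emph{How many trajectories can one data set supply before the batch can be told apart from an i.i.d.\ sample of the bridge?} By a \emph{sampler} we mean a randomized map from $(Y_1,\dots,Y_n)$ to $M$ paths on $[0,\tau]$. It may depend on $\mu,\eps,\tau$, but not on $\nu$. Its error is
\begin{equation}\label{eq:err}
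\Err(\nu):=\TV\Bigl(\mathrm{Law}(\text{the $M$ paths}),\ (\sP^\star_{[0,\tau]})^{\otimes M}\Bigr),
\end{equation}
where the law includes the randomness of the data. Any procedure that sees only the batch behaves as it would on true i.i.d.\ trajectories, up to an event of probability $\Err(\nu)$.

\subsubsection*{Contributions}
We show that each trajectory costs exactly $\lambda_\tau$ data points, for a number $\lambda_\tau=\lambda_\tau(\nu)$ defined in \eqref{eq:lambda}. Suppose that $M/n\to\beta\in(0,\infty)$.

If $\beta\lambda_\tau<1$, the error can be made $n^{-1/2+o(1)}$ (Theorem~\ref{thm:upper}). Our sampler, the \emph{feedback bridge}, solves the same single transport problem as the Sinkhorn bridge. After $i$ trajectories it runs \eqref{eq:sde} with the potential
\[
g^{(i)}=\hat g-\eps\bigl(\hat G^2-\tfrac in\hat H\bigr)^{\dagger}\sum_{s\le i}\Delta_s .
\]
Here $\Delta_s$ is the change in the weights $p^{\hat g}_t(X_t)$ along the $s$th trajectory, and $\hat G,\hat H$ are two matrices computed once. When $\tau=1$ we also delete each training point once it has been reached. The target need not have a density or a connected support. If $\beta\lambda_\tau>1$, no sampler has vanishing error uniformly near $\nu$ (Theorem~\ref{thm:lower}).

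The correction is needed. The Sinkhorn bridge itself fails for every $\beta>0$. For a $\sk$-dimensional target and $\tau\to1$, its error passes from $0$ to $1$ at
\[
M\asymp\sqrt n\vee n(1-\tau)^{\sk/4}
\]
(Theorem~\ref{thm:plain}). By contrast, the optimal batch size admits bounds that involve no dimension (Proposition~\ref{prop:lambda}). With a standard Gaussian source and any target in a ball of radius $R$, a complete trajectory costs at most $1+R^2/\eps^2$ data points. For the F\"ollmer bridge stopped at any $\tau<1$, it costs less than one.

\paragraph*{Outline.}
Section~\ref{sec:background} recalls the facts we need and defines $\lambda_\tau$. Section~\ref{sec:sampler} constructs the sampler. Section~\ref{sec:main} states the results and explains the main argument. The appendices contain the proofs.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\nu_n$ for the empirical measure of the data, $\sigma(f)=\ip\sigma f=\int f\,\dd\sigma$, and $\dagger$ for the pseudoinverse. The canonical process is $(X_t)$, and $\sP_{[0,\tau]}$ is the restriction of a path measure to $[0,\tau]$. A function is \emph{centered} if $\nu(f)=0$. Throughout, $\eps>0$ is fixed, $\mu$ is a subgaussian measure on $\R^d$, and $\nu$ is not a point mass and has support $\cY\subseteq B(0,R)$.

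\subsection{Related work}
\paragraph{On estimating Schr\"odinger bridges.}
The guarantees we know of concern one trajectory, or the potential that generates it. \citet{PNW} bound the expected squared total variation error of the Sinkhorn bridge by $O(n^{-1/2})$ for fixed $\tau<1$. \citet{MYN} improve this to $O(n^{-1})$ for regular targets on manifolds, and also allow an unknown source. \citet{BNPS} estimate the potentials by empirical risk minimization. A bound of order $1/n$ on the squared total variation controls \eqref{eq:err} for $M=o(\sqrt n)$, and the same bound in relative entropy would control it for $M=o(n)$. Neither reaches $M\asymp n$. The linearization of the empirical potential that we use is familiar from limit theorems \citep{GLN,HLP}. The same conditional expectation operator governs the broken sample problem \citep{BH,JWX}.

\paragraph{On converting one sample into another.}
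The smallest worst-case value of \eqref{eq:err} is a deficiency in the sense of \citet{LeCam}. Gaussian shift experiments are ordered by their Fisher information \citep{HT}, and our lower bound is an application of this classical principle. The work lies in attaining the bound with one algorithm over all targets, a model that is infinite-dimensional and not dominated. The closest question in the literature is \emph{sample amplification} \citep{AGSV,AGHSV}, where the input and output have the same law. The scale $n/\sqrt{\text{support size}}$ found there reappears in Theorem~\ref{thm:plain}. The Gaussian prototype of our feedback is the insider of \citet{Kyle} and \citet{Back}, whose orders look like pure noise to the market.

\section{Background}\label{sec:background}
\subsection{Entropic potentials and the Schr\"odinger bridge}
We refer to \citet{Leonard}, \citet{Nutz} and \citet[Proposition~3.1]{PNW} for the following facts. There is a unique pair $(f^\star,g^\star)$ with $f^\star(0)=0$ such that, for all $x,y$,
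\begin{equation}\label{eq:system}
e^{-f^\star(x)/\eps}=\int e^{(g^\star(y)-|x-y|^2/2)/\eps}\nu(\dd y),\qquad
e^{-g^\star(y)/\eps}=\int e^{(f^\star(x)-|x-y|^2/2)/\eps}\mu(\dd x).
\end{equation}
Given a finite measure $\alpha\ne0$ on $B(0,R)$, define a path measure $\sQ^\alpha$ as follows. Draw $X_0\sim\mu$, draw $X_1$ with law proportional to $e^{-|X_0-y|^2/(2\eps)}\alpha(\dd y)$, and join them by a Brownian bridge of volatility $\eps$. Then $\sQ^\alpha$ is Markov and is the Schr\"odinger bridge from $\mu$ to its own terminal law. That law determines $\alpha$ up to a scalar.

The choice $\alpha=e^{g^\star/\eps}\nu$ gives $\sP^\star$. The choice $\alpha=\sum_je^{g_j/\eps}\delta_{Y_j}$ gives the law of \eqref{eq:sde}, which can therefore be simulated without discretization. The Sinkhorn bridge $\hat\sP$ corresponds to the vector $\hat g$ for which the index $J$ of the endpoint is uniform on $\{1,\dots,n\}$.

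For $t<1$, the law of $X_1$ given $X_t=z$ under $\sP^\star$ is $\gamma_t(z,y)\nu(\dd y)$, where
\[
\gamma_t(z,y)\propto\exp\Bigl(\frac{g^\star(y)}\eps-\frac{|z-y|^2}{2(1-t)\eps}\Bigr),\qquad \nu(\gamma_t(z,\cdot))=1 .
\]
Given $X_1=y$, the initial point has law $\gamma_0(x,y)\mu(\dd x)$. We write $\sP^\star_y$ for the resulting conditional path measure. If $\alpha=e^{g^\star/\eps}\sigma$, the construction of $\sQ^\alpha$ gives
\begin{equation}\label{eq:lr}
\sQ^\alpha(X_0\in\dd x,X_1\in\dd y)=\frac{\gamma_0(x,y)\,\mu(\dd x)\sigma(\dd y)}{\sigma(\gamma_0(x,\cdot))},\qquad
\frac{\dd\sQ^\alpha_{[0,\tau]}}{\dd\sP^\star_{[0,\tau]}}=\frac{\sigma(\gamma_\tau(X_\tau,\cdot))}{\sigma(\gamma_0(X_0,\cdot))}\quad(\tau<1).
\end{equation}

\subsection{The price of a trajectory}
For centered $f\in L^2(\nu)$, let $F_t:=\E[f(X_1)\mid X_t]$ under $\sP^\star$. Define symmetric operators $G$ and $H=H_\tau$ on centered functions by
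\[
Gf(y):=f(y)-\E[F_0\mid X_1=y],\qquad \ip f{Hf}_{L^2(\nu)}:=\E(F_\tau-F_0)^2 .
\]
Then $H_1=G$. The bottom of the spectrum of $G$ is $1-\rho^2$, where $\rho$ is the maximal correlation of $X_0$ and $X_1$. Lemma~\ref{lem:constants} shows that $\rho<1$. We set
\begin{equation}\label{eq:lambda}
\lambda_\tau:=\sup_{f\ne0}\frac{\ip f{Hf}_{L^2(\nu)}}{\|Gf\|_{L^2(\nu)}^2}=\|G^{-1}HG^{-1}\|_{\rm op},\qquad\text{so that}\qquad \lambda_1=\frac1{1-\rho^2}.
\end{equation}
When $g^\star/\eps$ is perturbed in the direction $f$, the numerator is the Fisher information of one trajectory. The denominator is that of one data point.

\section{Proposed sampler: The feedback bridge}\label{sec:sampler}
\subsection{Hiding the estimation error}
We start with a heuristic, which the proofs do not use. Suppose that trajectory $i+1$ is drawn from $\sQ^\alpha$ with $\alpha=e^{g^\star/\eps}(\nu+u_i)$, where $u_i$ is small. Let $\xi_{i+1}$ be its score, that is, the linear form $f\mapsto F_\tau-F_0$. To first order, $\xi_{i+1}$ has mean $Hu_i$ and covariance $H$. The Sinkhorn bridge always uses $u_0\approx G^{-1}(\nu_n-\nu)$, whose covariance is $(nG^2)^{-1}$. An observer can learn $u_0$ by averaging the scores.

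We cannot remove the error $u_0$, but we can keep the current error uncorrelated with everything released so far. Put $C_i:=(nG^2-iH)^{-1}$ and
\[
u_{i+1}:=u_i-C_{i+1}(\xi_{i+1}-Hu_i).
\]
If $u_i$ has covariance $C_i$, the covariance of $u_{i+1}$ with $\xi_{i+1}$ is $(C_i-C_{i+1})H=O(n^{-2})$. The covariance of $u_{i+1}$ is $C_i+C_{i+1}HC_{i+1}\approx C_{i+1}$. The error thus grows while remaining hidden, until $C_i$ blows up at $i=n/\lambda_\tau$. Solving the recursion gives $u_i-u_0=-C_i\sum_{s\le i}(\xi_s-Hu_0)$. Each term on the right has an empirical counterpart.

\subsection{Defining the sampler}
For a path with endpoint $Y_J$, let $p_t:=p^{\hat g}_t(X_t)$ for $t<1$, and let $p_1$ be the $J$th basis vector of $\R^n$. These weights always use the initial potential $\hat g$. Set
\[
\Delta:=p_\tau-p_0,\qquad \hat H:=n\,\E_{\hat\sP}[\Delta\Delta^\top],\qquad \hat G:=I-n\,\E_{\hat\sP}[p_0p_0^\top].
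\]
Both matrices annihilate constant vectors, and they coincide when $\tau=1$.

\begin{algorithm}[h]
\caption{Feedback bridge}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} data $Y_1,\dots,Y_n$, source $\mu$, parameters $\eps>0$, $\tau\in(0,1]$ and $M$ ($M\le n$ if $\tau=1$)
\State \textbf{Compute:} $\hat g$, $\hat G$, $\hat H$; declare every index available
\For{$i=0,\dots,M-1$}
\State $g^{(i)}\gets\hat g-\eps(\hat G^2-\frac in\hat H)^\dagger\sum_{s\le i}\Delta_s$
\State draw a path from $\sQ^\alpha$, where $\alpha=\sum_{j\text{ available}}e^{g^{(i)}_j/\eps}\delta_{Y_j}$
\State output its restriction to $[0,\tau]$, and let $\Delta_{i+1}$ be its value of $\Delta$
\State if $\tau=1$, declare the index of its endpoint unavailable
\EndFor
\end{algorithmic}
\end{algorithm}

As in the one-sample analysis of \citet{PNW}, we treat integrals against known laws as exact. After one simultaneous diagonalization of $\hat G^2$ and $\hat H$, each update takes $O(n^2)$ operations.

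\begin{remark}
When $\tau=1$, every output ends at a training point. This is compatible with a small value of \eqref{eq:err}, since the training points are themselves draws from $\nu$. The guarantee does not apply to a procedure that also sees the training data.
\end{remark}

\section{Main results and proof sketch}\label{sec:main}
\subsection{The optimal batch size}

\begin{theorem}[Achievability]\label{thm:upper}
Fix $\tau\in(0,1]$, $\beta>0$ and $\theta\in(0,1)$. There is $C=C(\mu,R,\eps,\tau,\beta,\theta)$ such that, for all $n\ge2$, all $M\le\beta n$, and all $\nu$ on $B(0,R)$ with $\beta\lambda_\tau(\nu)\le\theta$, the feedback bridge satisfies
\[
\Err(\nu)\le e^{C\sqrt{\log n}}\,\frac{\sqrt M}{n}.
\]
\end{theorem}

For a compactly supported source and a regular target on a manifold, the prefactor can be taken polylogarithmic in $n$; see Remark~\ref{rem:manifold}.

A sampler that ignores the data can be exact for one particular target, so a converse must involve a neighborhood. Let $\mathcal U_n(A):=\{\nu'\ll\nu:\|\dd\nu'/\dd\nu-1\|_\infty\le A/\sqrt n\}$.

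\begin{theorem}[Optimality]\label{thm:lower}
Fix $\nu$ and $\tau\in(0,1]$, and let $M/n\to\beta\in(0,\infty)$. If $\beta\lambda_\tau>1$, every sequence of samplers satisfies
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{\nu'\in\mathcal U_n(A)}\Err(\nu')\ \ge\ \TV\bigl(\cN(0,1),\cN(0,\beta\lambda_\tau)\bigr)>0 .
\]
If $\beta\lambda_\tau<1$, then for the feedback bridge the supremum tends to zero for every $A$.
\end{theorem}

To prove Theorem~\ref{thm:upper}, we introduce a \emph{linearized sampler}, defined in Appendix~\ref{app:lin}. It follows the recursion of Section~\ref{sec:sampler} with the population operators and exponential tilts. Write $\mathsf L$ for the law of its batch and $\hat{\mathsf L}$ for that of Algorithm~\ref{alg}. The theorem follows from two propositions by the triangle inequality.

\begin{proposition}\label{prop:ideal}
Under the conditions of Theorem~\ref{thm:upper}, $\TV(\mathsf L,(\sP^\star_{[0,\tau]})^{\otimes M})\le e^{C\sqrt{\log n}}\sqrt M/n$.
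\end{proposition}

\begin{proposition}\label{prop:compare}
Under the same conditions, $\TV(\mathsf L,\hat{\mathsf L})\le e^{C\sqrt{\log n}}\sqrt M/n$.
\end{proposition}

The second is a perturbation argument. The first is the main step. Given the data, each output has a likelihood ratio $1+O(n^{-1/2})$, which is too large to ignore over order $n$ steps. We show that, given only the earlier outputs, the ratio is $1+O(n^{-1+o(1)})$.

To do so, we replace one available data point and compute the change in the likelihood of the earlier outputs. The feedback makes this change telescope (Lemma~\ref{lem:replace}), which identifies the posterior law of that data point. By exchangeability, this law is also the posterior mean of the empirical measure of the available points. Equating the two expressions shows that $u_i$ has posterior mean zero to the required order.

\subsection{The Sinkhorn bridge without feedback}
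Next we consider $M$ conditionally independent draws from $\hat\sP$.

\begin{theorem}\label{thm:plain}
The Sinkhorn bridge has the following properties.
\begin{enumerate}
\item If $\tau\in(0,1]$ is fixed and $M/n\to\beta\in(0,\infty)$, then
\[
\liminf_{n\to\infty}\Err(\nu)\ge\TV\bigl(\cN(0,1),\cN(0,1+\beta\lambda_\tau)\bigr)>0 .
\]
\item Suppose that $\mu$ has compact support and that, for some $\sk>0$, $\nu(B(y,r))\asymp r^\sk$ uniformly over $y\in\cY$ and $r\le1$. Let $\tau=\tau_n\to1$, where $\tau_n=1$ is allowed, and put $M_n:=\sqrt n\vee n(1-\tau_n)^{\sk/4}$. Then $\Err(\nu)\to0$ if $M/M_n\to0$, and $\Err(\nu)\to1$ if $M/M_n\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Application: Gaussian sources and the F\"ollmer bridge}
The number $\lambda_\tau$ can be bounded from the radius of the target alone.

\begin{proposition}\label{prop:lambda}
For every $\tau\in(0,1]$ we have $\lambda_\tau>0$. If $\Var_\mu(F)\le C_{\rm P}\,\mu(|\nabla F|^2)$ for all smooth Lipschitz $F$, then
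\[
\lambda_\tau\le\Bigl(1+\frac{C_{\rm P}R^2}{\eps^2}\Bigr)\Bigl(1-\exp\Bigl(-\frac{R^2\tau}{\eps(1-\tau)}\Bigr)\Bigr),
\]
where the second factor is $1$ at $\tau=1$. If $\mu=\cN(0,I)$, then also $\lambda_1\ge\|\mathrm{Cov}(\nu)\|_{\rm op}^{1/2}/\eps$.
\end{proposition}

For $\mu=\cN(0,I)$ we have $C_{\rm P}=1$. The optimal number of complete trajectories therefore lies between $n\eps^2/(\eps^2+R^2)$ and $n\eps\|\mathrm{Cov}(\nu)\|_{\rm op}^{-1/2}$. In particular, only a small fraction of the data can serve as endpoints when $\eps$ is small.

For the F\"ollmer bridge, $\mu=\delta_0$, so $C_{\rm P}=0$ and $G=I$. Here $\lambda_\tau$ is the squared maximal correlation of $X_\tau$ and $X_1$. At $\tau=1$, Algorithm~\ref{alg} reduces to sampling without replacement, which is exact. For $\tau<1$ we have $\lambda_\tau<1$, so the batch can exceed the data set by a constant factor.

\section{Conclusion}
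A sample of size $n$ from the target is worth $n/\lambda_\tau$ independent trajectories of the Schr\"odinger bridge, and one static transport problem suffices to produce them. We leave three questions open.
\begin{description}
\item[Above the threshold:] The bound in Theorem~\ref{thm:lower} uses only one direction. We have not determined the exact limiting error when $\beta\lambda_\tau\ge1$.
\item[Unknown sources:] If $\mu$ is also known only through samples, the initial points must come from the data as well, and the feedback should act on both samples.
\item[Computation:] We have not analyzed Monte Carlo or low-rank approximations of $\hat G$ and $\hat H$, and we have not tested the sampler numerically.
\end{description}

\appendix
\section{Analysis of the feedback bridge}\label{app:upper}
\subsection{Setting}
Under every law considered here, a path on $[0,\tau]$ is a Brownian bridge given $Z:=(X_0,X_\tau)$, and the samplers never read its interior. We may therefore identify each output with its pair $Z$. Put $c:=\one\{\tau=1\}$ and define the centered random functions
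\[
a:=\gamma_0(X_0,\cdot)-1,\qquad b:=\begin{cases}\gamma_\tau(X_\tau,\cdot)-1&\text{if }c=0,\\0&\text{if }c=1.\end{cases}
\]
Fix a separable Hilbert space $(\cF,\|\cdot\|)$ of continuous functions on $\cY$, a radius $R_n\ge R$, and $B\ge2$. With $\Omega:=\{|X_0|\vee|X_\tau|\le R_n\}$, we assume:
\begin{itemize}
\item[(A1)] $M\le Bn$, $\|1\|\le B$, $\|f\|_\infty\le B\|f\|$, and $\|ff'\|\le B\|f\|\|f'\|$ for $f,f'\in\cF$.
\item[(A2)] $\|a\|\le B$ if $|X_0|\le R_n$, $\|b\|\le B$ if $|X_\tau|\le R_n$, and $\sP^\star_y(\|a\|^4+\|b\|^4)\le B^4$ for $y\in\cY$.
\item[(A3)] $\sP^\star_y(\Omega^c)\le n^{-10}$ for $y\in\cY$, and $\sQ^\alpha(\Omega^c)\le n^{-10}$ for every $\alpha$.
\end{itemize}
Let $\kappa:=(1-M\lambda_\tau/n)(1-\rho^2)^2>0$. \emph{In this appendix, $\lesssim$ and $O(\cdot)$ hide only a factor $(B/\kappa)^C$ with $C$ universal.} We prove that both distances in Propositions~\ref{prop:ideal} and~\ref{prop:compare} are
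\begin{equation}\label{eq:goal}
\lesssim\sqrt M\,\log n/n .
\end{equation}
This suffices: by Lemma~\ref{lem:constants}, we may take $B=e^{C\sqrt{\log n}}$, and $\kappa$ is bounded below.

We identify a function $f\in\cF$ with the measure $f\nu$. For a signed measure $\sigma$ on $\cY$, let $\|\sigma\|_*:=\sup_{\|f\|\le1}\ip\sigma f$. This is a Hilbert seminorm. By (A1), $\|\sigma\|_*\lesssim|\sigma|(\cY)$ and $\|f\sigma\|_*\lesssim\|f\|\|\sigma\|_*$.

Call an operator $T=vI+S$ \emph{regular} if $v$ is a scalar with $|v|\lesssim1$, and $S$ has a kernel that is centered in each variable and has norm $\lesssim1$ in the Hilbert tensor product $\cF\otimes\cF$. It acts on measures through $S\sigma:=\int S(\cdot,y)\sigma(\dd y)$. This is a centered function with $\|S\sigma\|\lesssim\|\sigma\|_*$. Products of regular operators are regular. If $T$ is regular and symmetric with $T\succeq\kappa$ on $L^2(\nu)$, then $v\ge\kappa$ (test on constants), and
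\[
T^{-1}=v^{-1}I-v^{-2}S+v^{-2}ST^{-1}S
\]
is regular as well.

Let $K:=\E[a\otimes a]$ and $K':=\E[b\otimes b]$ under $\sP^\star$. We have $\E a=\E b=0$ and $\sP^\star_y(a)=K(y,\cdot)$. If $c=0$, the Markov property gives $\E[b\mid X_0]=a$, so $\E[(b-a)^{\otimes2}]=K'-K$. Hence
\[
G=I-K,\qquad H=cI+K'-K
\]
on centered functions. We use these formulas to extend $G$ and $H$ to regular operators. For $i\le M$ put
\[
A_i:=G^2-\tfrac inH,\qquad v_i:=1-\tfrac{ci}n .
\]
By \eqref{eq:lambda}, $A_i\succeq\kappa$ on centered functions. On constants $A_i=v_i\ge\kappa$, because $\lambda_1\ge1$. Thus $G^{-1}$, $A_i^{-1}$ and $n(A_{i+1}^{-1}-A_i^{-1})=A_{i+1}^{-1}HA_i^{-1}$ are regular. The scalar part of $A_i^{-1}$ is $v_i^{-1}$.

Finally, let $P_y$ be the law of $Z$ under $\sP^\star_y(\cdot\mid\Omega)$, and let $P:=\int P_y\,\nu(\dd y)$. By (A2), (A3) and Cauchy--Schwarz, this conditioning changes the first and second moments of $(a,b)$ by $O(n^{-5})$. Such errors are absorbed below without further comment.

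\subsection{The linearized sampler}\label{app:lin}
Let $\xi:=c(\delta_{X_1}-\nu)+b-a$, a function of $Z$. Write $a_s,b_s,\xi_s$ for the values at the $s$th output $Z_s$. Let $\nu^{(i)}$ be the empirical measure of the $nv_i$ points available after $i$ steps, and define
\[
r_i:=\nu^{(i)}-\nu,\quad u_i:=A_i^{-1}\Bigl(Gr_0-\frac1n\sum_{s\le i}\xi_s\Bigr),\quad \eta_i:=u_i-r_i,\quad w_i:=Gu_i-r_i=\eta_i-Ku_i .
\]
These definitions give $w_0=0$ and the exact identities
\begin{align}
A_iu_i&=v_ir_i-Kr_0-\frac1n\sum_{s\le i}(b_s-a_s),\label{eq:state}\\
u_{i+1}-u_i&=-\frac1nA_{i+1}^{-1}(\xi_{i+1}-Hu_i).\label{eq:rec}
\end{align}
Since $A_i^{-1}$ has scalar part $v_i^{-1}$, \eqref{eq:state} shows that $\eta_i$ and $w_i$ are centered functions in $\cF$. Put
\[
L_i(Z):=c\,\eta_i(X_1)+\ip{u_i}{b-a},\qquad \ell_i:=e^{L_i}/\cZ_i .
\]
If $c=0$, the linearized sampler draws $Z_{i+1}$ from $\ell_iP$. If $c=1$, it draws an available index $j$ and $Z_{i+1}$ with joint law $\ell_i(z)P_{Y_j}(\dd z)/(n-i)$, and then deletes $j$. In both cases $\cZ_i$ is the normalizing constant, and we call the transition law $q_i$.

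Let $\cG_i(\delta)$ be the event that, for every $l\le i$, $\|r_l\|_*\le\delta$ and the four sums
\begin{equation}\label{eq:sums}
\frac1n\sum_{s\le l}a_s,\qquad\frac1n\sum_{s\le l}b_s,\qquad\frac1n\sum_{s\le l}(a_s\otimes a_s-K),\qquad\frac1n\sum_{s\le l}(b_s\otimes b_s-K')
\end{equation}
have norm at most $\delta$ in $\cF$ or $\cF\otimes\cF$. We always assume $n^{-1/2}\le\delta\le(B/\kappa)^{-C_0}$ for a large universal $C_0$. Implicit constants do not depend on $\delta$.

\begin{lemma}[One step]\label{lem:step}
On $\cG_i(\delta)$ we have $\|\eta_i\|+\|w_i\|+\|u_i\|_*\lesssim\delta$ and $\cZ_i=1+O(\delta^2)$. For centered $f$ with $\|f\|\lesssim1$,
\begin{equation}\label{eq:exp}
\nu^{(i)}\bigl((1+f)e^{\eta_i}\bigr)=1+\ip{u_i}f+O(\delta^2).
\end{equation}
Moreover $q_i(\xi)=Hu_i+O(\delta^2)$, in $\|\cdot\|$ if $c=0$ and in $\|\cdot\|_*$ if $c=1$. If $c=1$, then also
\begin{equation}\label{eq:ymarg}
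P_y(e^{L_i})=1+w_i(y)+O(\delta^2)\quad\text{uniformly in }y,
\end{equation}
and the $X_0$-marginal of $q_i$ has $\mu$-density $1+O(\delta^2)$ on $B(0,R_n)$, so that $\|q_i(a)\|\lesssim\delta^2$.
\end{lemma}
\begin{proof}
The norm bounds follow from \eqref{eq:state}. The left side of \eqref{eq:exp} equals
\[
1+r_i(f)+\nu(f\eta_i)+r_i((1+f)\eta_i)+O(\delta^2),
\]
and the fourth term is $O(\delta^2)$. On $\Omega$ we have $e^{L_i}=1+L_i+O(\delta^2)$. If $c=0$, the remaining claims follow from $\E\xi=0$ and $\E[\xi\otimes\xi]=H$.

Let $c=1$. Then $P_y(L_i)=\eta_i(y)-Ku_i(y)+O(\delta^2)$, which is \eqref{eq:ymarg}. Integrating against $\nu^{(i)}$ gives $\cZ_i=1+r_i(w_i)+O(\delta^2)=1+O(\delta^2)$. Up to a factor $1+O(\delta^2)$, the $X_0$-marginal has density $e^{-\ip{u_i}a}\nu^{(i)}((1+a)e^{\eta_i})$. This is $1+O(\delta^2)$ by \eqref{eq:exp}. The $X_1$-marginal is $(1+w_i+O(\delta^2))\nu^{(i)}$. In $\|\cdot\|_*$, this equals $\nu+r_i+w_i+O(\delta^2)=\nu+Hu_i+O(\delta^2)$.
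\end{proof}

\begin{lemma}[Concentration]\label{lem:good}
There is a universal $C_1$ such that, if $\delta=(B/\kappa)^{C_1}\sqrt{\log n/n}$ lies in the allowed range, then $\cG_M(\delta/2)$ has probability at least $1-n^{-6}$ under the linearized sampler.
\end{lemma}
\begin{proof}
Let $\delta_0:=\sqrt{\log n/n}$, and let $i_*$ be the first $i$ for which $\cG_i(\delta/2)$ fails. Consider the martingale parts of $u_i-u_0$ and of the four sums \eqref{eq:sums}, stopped at $i_*\wedge M$. Their increments have norm $\lesssim1/n$, as do the $n$ independent summands of $r_0$. By Lemma~\ref{lem:cited}(1), with probability at least $1-n^{-6}$, these five martingales and $r_0$ all have norm $\lesssim\delta_0$ throughout. We work on this event and let $i\le i_*\wedge M$.

By \eqref{eq:rec} and Lemma~\ref{lem:step}, each increment of $u$ before $i_*$ has conditional mean $O(\delta^2/n)$. Since $u_0=G^{-1}r_0$, we get $\|u_i\|_*\lesssim\delta_0+\delta^2$.

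At step $s<i_*$, each sum in \eqref{eq:sums} has an increment with conditional mean $O((\|u_s\|_*+\delta^2)/n)$. For $c=0$ this holds because $\ell_s=1+O(\|u_s\|_*)$. For $c=1$ it follows from the description of the $X_0$-marginal. So the four sums are $\lesssim\delta_0+\delta^2$ at time $i$. By \eqref{eq:state}, the same holds for $\|r_i\|_*$.

For $C_0,C_1$ large these bounds are below $\delta/2$. Hence $i_*>M$.
\end{proof}

If this $\delta$ exceeds $(B/\kappa)^{-C_0}$, then $\log n/n\gtrsim1$ and \eqref{eq:goal} is trivial. We use this $\delta$ in the proofs of the two propositions. The remaining lemmas of this appendix are deterministic and hold for every allowed $\delta$.

\subsection{Proof of Proposition~\ref{prop:ideal}}
Let $\omega=(\omega_1,\dots,\omega_{nv_i})$ list the points available after $i$ steps, in the order of their indices. The law of $(Z_1,\dots,Z_i,\omega)$ has density
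\[
D_i(\omega):=\prod_{s<i}\ell_s(Z_{s+1})
\]
with respect to $P^{\otimes i}\otimes\nu^{\otimes nv_i}$. This is immediate for $c=0$. For $c=1$, the factors $1/(n-s)$ cancel against the number of possible sequences of deleted indices. The density is symmetric in $\omega$. Let $\omega^y$ denote $\omega$ with $\omega_1$ replaced by $y$, the outputs being held fixed.

\begin{lemma}[Replacing one point]\label{lem:replace}
On $\cG_i(\delta)$, uniformly in $y\in\cY$,
\[
D_i(\omega^y)/D_i(\omega)=1-w_i(y)+w_i(\omega_1)+O(\delta^2).
\]
\end{lemma}
\begin{proof}
Put $e:=\delta_y-\delta_{\omega_1}$, and write $\partial$ for the change caused by the replacement. For $s\le i$,
\[
\partial r_s=e/(nv_s),\qquad\partial u_s=A_s^{-1}Ge/n .
\]
In particular $\partial L_s=O(1/n)$ on $\Omega$. We claim that, for $s<i$,
\begin{equation}\label{eq:telescope}
\partial\log\ell_s(Z_{s+1})=-\ip e{w_{s+1}-w_s}+O(\delta^2/n).
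\end{equation}
Summing over $s$, using $w_0=0$, and exponentiating then proves the lemma.

\emph{Case $c=0$.} Here $\partial L_s=n^{-1}\ip e{GA_s^{-1}\xi}$ and $\partial\log\cZ_s=q_s(\partial L_s)+O(n^{-2})$. By Lemma~\ref{lem:step},
\[
\partial\log\ell_s(Z_{s+1})=n^{-1}\ip e{GA_s^{-1}(\xi_{s+1}-Hu_s)}+O(\delta^2/n).
\]
Replacing $A_s^{-1}$ by $A_{s+1}^{-1}$ costs $O(n^{-2})$. Since $r_s$ is constant, $w_{s+1}-w_s=G(u_{s+1}-u_s)$, and \eqref{eq:rec} gives \eqref{eq:telescope}.

\emph{Case $c=1$.} Now $H=G$, so $GA_s^{-1}=A_s^{-1}G=v_s^{-1}I+S_s$ for a symmetric centered kernel $S_s$. Thus $\partial\eta_s=S_se/n$, and
\[
\partial L_s=\partial\eta_s(X_1)-\ip{\partial u_s}a=n^{-1}\ip e{S_s\xi-v_s^{-1}a}.
\]
The normalizer $\cZ_s=\int P_{y'}(e^{L_s})\,\nu^{(s)}(\dd y')$ changes through both $L_s$ and $\nu^{(s)}$. By \eqref{eq:ymarg} and $\ip e1=0$,
\[
\partial\log\cZ_s=q_s(\partial L_s)+\ip e{w_s}/(nv_s)+O(\delta^2/n).
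\]
Lemma~\ref{lem:step} gives $q_s(\partial L_s)=n^{-1}\ip e{S_sHu_s}+O(\delta^2/n)$. Therefore
\begin{equation}\label{eq:c1}
\partial\log\ell_s(Z_{s+1})=n^{-1}\ip e{S_s(\xi_{s+1}-Hu_s)-v_s^{-1}(a_{s+1}+w_s)}+O(\delta^2/n).
\end{equation}
On the other hand, let $y'$ be the endpoint of $Z_{s+1}$. Then
\[
r_{s+1}-r_s=-\frac{\delta_{y'}-\nu^{(s)}}{nv_{s+1}},\qquad \xi_{s+1}-Hu_s=(\delta_{y'}-\nu^{(s)})-a_{s+1}-w_s .
\]
Combining these with \eqref{eq:rec} yields
\[
w_{s+1}-w_s=-n^{-1}\bigl[S_{s+1}(\xi_{s+1}-Hu_s)-v_{s+1}^{-1}(a_{s+1}+w_s)\bigr].
\]
Changing the index of $S$ and $v$ from $s+1$ to $s$ costs $O(n^{-2})$ in $\cF$. Comparison with \eqref{eq:c1} gives \eqref{eq:telescope}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ideal}]
Fix $i<M$, and let $\E_i$ denote expectation given $Z_1,\dots,Z_i$ only. Write $\cG:=\cG_i(\delta)$, and let $p$ be the conditional probability that $\cG_i(\delta/2)$ fails. Suppose first that $p\le\delta^2$.

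Let $Y'\sim\nu$ be independent of everything else. Exchanging the integration variables $\omega_1$ and $Y'$ gives, for every $\Psi\ge0$,
\begin{equation}\label{eq:swap}
\E_i\bigl[\Psi(\omega)\one_\cG(\omega^{Y'})\bigr]=\int\E_i\Bigl[\one_\cG(\omega)\,\Psi(\omega^y)\frac{D_i(\omega^y)}{D_i(\omega)}\Bigr]\nu(\dd y).
\end{equation}
A replacement moves each $r_s$ by $O(1/n)$ and leaves \eqref{eq:sums} unchanged. Hence $\omega\in\cG_i(\delta/2)$ implies $\omega^{Y'}\in\cG$. Also, by exchangeability,
\begin{equation}\label{eq:diag}
\E_i[\one_\cG w_i(\omega_1)]=\E_i[\one_\cG\,\nu^{(i)}(w_i)]=\E_i[\one_\cG\,r_i(w_i)]=O(\delta^2).
\end{equation}

Let $\bar r,\bar w,\bar u$ be the $\E_i$-expectations of $\one_\cG r_i$, $\one_\cG w_i$, $\one_\cG u_i$. Apply \eqref{eq:swap} to functions of $\omega_1$, using Lemma~\ref{lem:replace} and \eqref{eq:diag}. This shows that the conditional law of $\omega_1$ is $(1-\bar w)\nu$, up to $O(\delta^2)$ in total variation. By exchangeability, that law is also $\E_i\nu^{(i)}=\nu+\bar r+O(\delta^2)$. Hence $G\bar u=\bar r+\bar w=O(\delta^2)$, and
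\begin{equation}\label{eq:hidden}
\|\bar u\|_*\lesssim\delta^2 .
\end{equation}

We now compute the conditional law of $Z_{i+1}$. If $c=0$, then apart from a measure of mass at most $p$, it has $P$-density
\[
\E_i[\one_\cG\ell_i]=1+\ip{\bar u}{b-a}+O(\delta^2).
\]
If $c=1$, exchangeability shows that it gives a set $U$ the mass $\E_i\Psi(\omega)$, where $\Psi(\omega)=P_{\omega_1}(\one_U\ell_i)$. Inserting $\one_\cG(\omega^{Y'})$ removes mass at most $p$, because $\cG_i(\delta/2)$ is symmetric and the average of $P_{\omega_j}(\ell_i)$ over $j$ is $1$. A replacement changes $\ell_i$ by $O(1/n)$. So by \eqref{eq:swap}, Lemma~\ref{lem:replace} and \eqref{eq:diag}, what remains has $P$-density at $z=(x,y)$ equal to
\[
\E_i\bigl[\one_\cG\bigl(1+\eta_i(y)-\ip{u_i}a-w_i(y)\bigr)\bigr]+O(\delta^2)=1+K\bar u(y)-\ip{\bar u}a+O(\delta^2).
\]
In both cases the density is $1+O(\delta^2)$, by \eqref{eq:hidden}. After normalizing, we obtain a law within total variation $p$ of the conditional law of $Z_{i+1}$, whose $\chi^2$-divergence from $P$ is $O(\delta^4)$.

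By Lemma~\ref{lem:good}, $\E p\le n^{-6}$. So $p>\delta^2$ has probability at most $n^{-5}$, and on such histories we use $P$ itself as the comparison law. Lemma~\ref{lem:chain} gives $\TV(\mathsf L,P^{\otimes M})\lesssim\sqrt M\delta^2+Mn^{-5}$. By (A3), undoing the conditioning on $\Omega$ costs at most $Mn^{-10}$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}
We view vectors $f\in\R^n$ as functions on the sample, with $f\nu_n:=n^{-1}\sum_jf_j\delta_{Y_j}$. Functions on $\cY$ are restricted to the sample when needed. Let $\Pi f:=\nu_n(f)\one$. To a regular operator $T=vI+S$ we associate the matrix $[T]f:=vf+S(f\nu_n)$.

Put $\tn f:=\|f\nu_n\|_*+\delta\|f\|_\infty$. Then $\tn f\lesssim\|f\|_\infty$ and $\tn{[T]f}\lesssim\tn f$. For matrices, write $U\approx U'$ if $\|(U-U')f\|_\infty\lesssim\delta\tn f$ for all $f$. For regular $T$ and $T'=v'I+S'$,
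\[
([T][T']-[TT'])f=S\bigl(S'(f\nu_n)\,r_0\bigr).
\]
So if $\|r_0\|_*\le\delta$, then $[T][T']\approx[TT']$. Consequently, $U\approx[T]$ and $U'\approx[T']$ imply $UU'\approx[TT']$. If $T^{-1}$ is also regular, then $U[T^{-1}]\approx I$, and this matrix is within $1/2$ of $I$ in the $\ell^\infty$ operator norm. Therefore
\begin{equation}\label{eq:inverse}
U\approx[T]\quad\Longrightarrow\quad\|U^{-1}\|_{\infty\to\infty}\lesssim1\ \text{ and }\ U^{-1}\approx[T^{-1}].
\end{equation}

\begin{lemma}[The initial potential]\label{lem:sinkhorn}
If $\|r_0\|_*\le\delta$, then after adding a constant to $\hat g$ we have $(\hat g-g^\star)/\eps=\eta_0+O(\delta^2)$ uniformly on the sample.
\end{lemma}
\begin{proof}
For $f\in\R^n$, let $k^f:=e^f(1+a)/\nu_n(e^f(1+a))$ and $\Phi(f):=\E_\mu k^f-1+\Pi f$. Since $\nu_n(k^f)=1$, a zero of $\Phi$ has $\Pi f=0$ and $\E_\mu k^f=1$. By \eqref{eq:lr}, it therefore equals $(\hat g-g^\star)/\eps$ up to a constant. The derivative of $\Phi$ is
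\[
\Phi'(f)h=\E_\mu[k^fh-k^f\nu_n(k^fh)]+\Pi h .
\]
The entries of $k^f$ are at most $n$, so the event $|X_0|>R_n$ contributes $O(n^{-9})$ to $\Phi$ and to $\Phi'$. Off that event, $k^f=1+a+O(\delta)$ whenever $\|f\|_\infty\lesssim\delta$. For such $f$ we get $\Phi'(f)=[G]+O(\delta)$ in the $\ell^\infty$ operator norm. Moreover, by \eqref{eq:exp},
\begin{equation}\label{eq:keta}
k^{\eta_0}=(1+a)\bigl(1+\eta_0-\ip{u_0}a\bigr)+O(\delta^2)\qquad\text{if }|X_0|\le R_n .
\end{equation}
Thus $\Phi(\eta_0)=w_0+r_0(\eta_0)+O(\delta^2)=O(\delta^2)$. By \eqref{eq:inverse}, the map $f\mapsto f-[G]^{-1}\Phi(f)$ is a $\frac12$-contraction of an $\ell^\infty$ ball of radius $O(\delta^2)$ around $\eta_0$ into itself. Its fixed point is a zero of $\Phi$.
\end{proof}

\begin{lemma}[The corrected potential]\label{lem:feedback}
Suppose that $Z_1,\dots,Z_i\in\Omega$ and that $\cG_i(\delta)$ holds. Then, up to an additive constant, $(g^{(i)}-g^\star)/\eps=\eta_i+O(\delta^2)$ uniformly over the available indices.
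\end{lemma}
\begin{proof}
Let $\hat a:=np_0-1$ and $\hat b:=(1-c)(np_\tau-1)$. By Lemma~\ref{lem:sinkhorn} and \eqref{eq:keta}, on $\Omega$,
\begin{equation}\label{eq:ahat}
\hat a=a+(1+a)\bigl(\eta_0-\ip{u_0}a\bigr)+O(\delta^2).
\end{equation}
The middle term has norm $O(\delta)$ in $\cF$, and the remainder is in $\ell^\infty$. If $c=0$, the same computation gives \eqref{eq:ahat} with $\hat b,b$ in place of $\hat a,a$.

\emph{The matrices.} We have $(\hat G+\Pi)f=f-\E_\mu[\hat a\,\nu_n(\hat af)]$. If $c=0$, then $\hat Hf=\E_{\hat\sP}[(\hat b-\hat a)\,\nu_n((\hat b-\hat a)f)]$, and by \eqref{eq:lr} the density of $\hat\sP_{[0,\tau]}$ with respect to $\sP^\star_{[0,\tau]}$ is $1+O(\delta)$ on $\Omega$. In both formulas $\Omega^c$ contributes $O(n^{-9}\|f\|_\infty)$. So \eqref{eq:ahat} gives $\hat G+\Pi\approx[G]$ and $\hat H+c\Pi\approx[H]$. Hence
\[
\hat A_i:=(\hat G+\Pi)^2-\tfrac in(\hat H+c\Pi)\approx[A_i].
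\]
By \eqref{eq:inverse}, $\hat A_i$ is invertible. On $\one^\perp$, which contains each $\Delta_s$, its inverse agrees with the pseudoinverse in Algorithm~\ref{alg}.

\emph{The input.} Define $o:=c(\one_{\rm deleted}-i/n)\in\R^n$ and
\[
f:=\frac1n\sum_{s\le i}(b_s-a_s)-\frac in\bigl(c\eta_0+(K'-K)u_0\bigr)\in\cF .
\]
Summing \eqref{eq:ahat} and using the bounds on \eqref{eq:sums} gives
\[
\frac1n\sum_{s\le i}\hat a_s=\frac1n\sum_{s\le i}a_s+\frac in(\eta_0-Ku_0)+O(\delta^2).
\]
The analogous formula holds for $\hat b$ when $c=0$. In both cases we obtain $\sum_{s\le i}\Delta_s=o+f+O(\delta^2)$ in $\ell^\infty$. Since $o\nu_n=v_i(r_0-r_i)$ and $\|f\|\lesssim\delta$, we have $\tn{o+f}\lesssim\delta$. By \eqref{eq:inverse},
\[
(g^{(i)}-\hat g)/\eps=-[A_i^{-1}](o+f)+O(\delta^2).
\]

\emph{Comparison.} The definition of $u_i$ gives $A_i(u_i-u_0)=-\frac1n\sum_{s\le i}\xi_s+\frac inHu_0=-(o\nu_n+f\nu)$. Write $A_i^{-1}=v_i^{-1}I+S$ and subtract $r_i-r_0=-v_i^{-1}o\nu_n$. This yields
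\[
\eta_i-\eta_0=-v_i^{-1}f-S(o\nu_n+f\nu).
\]
Since $S(fr_0)=O(\delta^2)$, the last two displays give $(g^{(i)}-\hat g)/\eps=\eta_i-\eta_0-v_i^{-1}o+O(\delta^2)$. The vector $o$ is constant on the available indices, so Lemma~\ref{lem:sinkhorn} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Here a history consists of the data, the outputs, and the deleted indices. On a history as in Lemma~\ref{lem:feedback}, Algorithm~\ref{alg} draws from $\sQ^\alpha$ with $\alpha\propto e^{g^\star/\eps+\eta_i+O(\delta^2)}\nu^{(i)}$. By \eqref{eq:lr} and \eqref{eq:exp}, its transition law has density $1+L_i+O(\delta^2)$ on $\Omega$. The reference measure is $P$ if $c=0$, and $P_{Y_j}(\dd z)/(n-i)$ if $c=1$. By Lemma~\ref{lem:step}, $\ell_i$ has the same expansion. The algorithm gives $\Omega^c$ mass at most $n^{-10}\le\delta^4$. So the $\chi^2$-divergence of $q_i$ from the algorithm's transition law is $O(\delta^4)$.

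Apply Lemma~\ref{lem:chain} with the linearized sampler as the first process. As comparison kernel, use $q_i$ on these histories and the algorithm's own kernel on all others. With Lemma~\ref{lem:good}, this gives $\TV(\mathsf L,\hat{\mathsf L})\lesssim\sqrt M\delta^2+Mn^{-6}$, which is \eqref{eq:goal}.
\end{proof}

\section{Remaining proofs for Section~\ref{sec:main}}
In this appendix, inner products of functions on $\cY$ and the norm $\|\cdot\|_2$ are those of $L^2(\nu)$. Implicit constants may depend on $\mu,\nu,\eps$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $f$ be bounded and centered, with $I_{\rm out}:=\beta\ip f{Hf}>I_{\rm in}:=\|Gf\|_2^2$. For small $s$, let $\sP^s:=\sQ^\alpha$ with $\alpha=(1+sf)e^{g^\star/\eps}\nu$. This is the Schr\"odinger bridge from $\mu$ to its terminal law $\nu^s$. By \eqref{eq:lr}, with uniform remainders,
\[
\frac{\dd\sP^s_{[0,\tau]}}{\dd\sP^\star_{[0,\tau]}}=\frac{1+sF_\tau}{1+sF_0}=1+s(F_\tau-F_0)+O(s^2),\qquad\frac{\dd\nu^s}{\dd\nu}=1+sGf+O(s^2).
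\]
Thus $(\nu^s)$ is differentiable in quadratic mean at $0$, with Fisher information $I_{\rm in}$.

Let $\hat s$ be the average of $(F_\tau-F_0)/\ip f{Hf}$ over a batch. Fix $h\in\R$ and put $s=h/\sqrt n$. If the batch is i.i.d.\ from $\sP^s_{[0,\tau]}$, the central limit theorem gives $\sqrt n(\hat s-s)\Rightarrow\cN(0,1/I_{\rm out})$. If the batch comes from a sampler, then $\hat s$ is a randomized estimator based on $n$ draws from $\nu^s$, and Lemma~\ref{lem:cited}(2) applies to it. The probabilities of $\{\sqrt n|\hat s-s|>x\}$ in these two situations differ by at most $\Err(\nu^s)$.

For finitely many values of $h$, the measures $\nu^{h/\sqrt n}$ lie in $\mathcal U_n(A)$ once $A$ and $n$ are large. So the left side in the theorem is at least
\[
\Pr\bigl(|\cN(0,1/I_{\rm in})|>x\bigr)-\Pr\bigl(|\cN(0,1/I_{\rm out})|>x\bigr).
\]
The supremum over $x$ is $\TV(\cN(0,1),\cN(0,I_{\rm out}/I_{\rm in}))$. Bounded functions are dense in $L^2(\nu)$, so $I_{\rm out}/I_{\rm in}$ can be taken arbitrarily close to $\beta\lambda_\tau$.

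The second claim follows from Theorem~\ref{thm:upper} once we show that $\lambda_\tau(\nu')\to\lambda_\tau(\nu)$ whenever $\dd\nu'/\dd\nu\to1$ uniformly. By the proof of Lemma~\ref{lem:constants}, the potentials of the targets $\nu'$ are bounded and equicontinuous on $B(0,R)$. By dominated convergence, each limit point solves \eqref{eq:system} for $(\mu,\nu)$. Hence they converge uniformly to $g^\star$. By \eqref{eq:lr}, the densities of the bridges with respect to $\sP^\star$ then tend to $1$ uniformly. So the conditional expectations defining $G$ and $H$ converge in operator norm. Since $G$ is bounded below, \eqref{eq:lambda} converges too.\qed

\subsection{Proof of Theorem~\ref{thm:plain}}
\emph{Part 1.} Let $f$ be smooth and centered with $\ip f{Hf}>0$. Put $\varphi:=\ip\xi f=F_\tau-F_0$, which is bounded. We apply Appendix~\ref{app:upper} to a batch of size one. With probability tending to one, the law of $Z$ under $\hat\sP$ is within $n^{-1+o(1)}$ of its law under $q_0$ in total variation. By Lemma~\ref{lem:step},
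\[
\hat\sP(\varphi)=\ip{Hu_0}f+O(n^{-1+o(1)})=(\nu_n-\nu)(G^{-1}Hf)+O(n^{-1+o(1)}).
\]
Also $\hat\sP(\varphi^2)\to\ip f{Hf}$ in probability, since $\ell_0\to1$ uniformly; when $c=1$ we use the law of large numbers as well. Apply the central limit theorem conditionally on the data, and then to $\nu_n$. This gives
\[
M^{-1/2}\sum_{s\le M}\varphi(Z_s)\Rightarrow\cN\bigl(0,\ip f{Hf}+\beta\|G^{-1}Hf\|_2^2\bigr).
\]
For a true i.i.d.\ batch, the limit is $\cN(0,\ip f{Hf})$. By Cauchy--Schwarz, $\|G^{-1}Hf\|_2^2/\ip f{Hf}\ge\ip f{Hf}/\|Gf\|_2^2$. Total variation is lower semicontinuous under weak convergence, so the claim follows on optimizing over $f$.

\medskip\noindent\emph{Part 2.} Let $\bar\sP:=\int\sP^\star_y\,\nu_n(\dd y)$. Since $\mu$ has compact support, (A1)--(A3) hold for $\tau=1$ and a batch of size one with $R_n$ and $B$ independent of $n$. Apply Lemma~\ref{lem:sinkhorn} with $\delta=\|r_0\|_*\vee n^{-1/2}$. Together with \eqref{eq:lr}, it gives
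\begin{equation}\label{eq:bar}
\|\dd\hat\sP/\dd\bar\sP-1\|_\infty=O_{\Pr}(n^{-1/2}).
\end{equation}

\emph{Small batches.} Suppose $M/M_n\to0$. Then $M=o(n)$, so by \eqref{eq:bar} and Pinsker's inequality we may replace $\hat\sP$ by $\bar\sP$. Let $h:=1-\tau$. If $h\le n^{-2/\sk}$, then $M=o(\sqrt n)$. In that case the $M$ uniformly drawn indices are distinct with probability tending to one. Given that they are distinct, the batch is exactly i.i.d.\ from $\sP^\star$.

Now let $h>n^{-2/\sk}$, and restrict all laws to $[0,\tau]$. Under $\sP^\star_y$, we have $X_0\sim\gamma_0(x,y)\mu(\dd x)$ and $X_\tau\mid X_0\sim\cN(hX_0+\tau y,\tau h\eps I)$. The function $\gamma_0$ is bounded above and below. Hence $\chi^2(\sP^\star_y\|\sP^\star_{y'})\lesssim1$ for $|y-y'|\le\sqrt h$. Since $\sP^\star\ge\int_{B(y,\sqrt h)}\sP^\star_{y'}\nu(\dd y')$, convexity of $x\mapsto1/x$ gives
\[
\sup_{y\in\cY}\chi^2(\sP^\star_y\|\sP^\star)\le N:=Ch^{-\sk/2}.
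\]
Note that $N\lesssim n$ and $M\sqrt N/n\to0$.

We use the truncated second moment method \citep{IS}. Let $D:=\dd\bar\sP/\dd\sP^\star-1$, so that $\E\,\sP^\star(D^2)\le N/n$. For fixed $A>1$, the event $E:=\{\sP^\star(D^2)\le AN/n\}$ has probability at least $1-1/A$. Let $(D',E')$ come from an independent data set. The likelihood ratio of the batch, conditioned on $E$, has second moment at most
\[
\Pr(E)^{-2}\,\E\bigl[\one_{E'}(1+\sP^\star(DD'))^M\bigr]\le\Pr(E)^{-2}\,\E\bigl[\one_{E'}e^{M\nu_n(\psi)}\bigr],\qquad\psi(y):=\sP^\star_y(D').
\]
The function $\psi$ is centered. On $E'$ it satisfies $\|\psi\|_2^2\le AN/n$ by Jensen's inequality, and $\|\psi\|_\infty\le N\sqrt{A/n}$ by Cauchy--Schwarz. Thus $M\|\psi\|_\infty/n\to0$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the last expectation is at most $\exp(AM^2N/n^2)\to1$. Letting $n\to\infty$ and then $A\to\infty$ shows that $\Err(\nu)\to0$.

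\emph{Large batches.} Suppose $M/M_n\to\infty$, and now put $h:=(1-\tau)\vee n^{-2/\sk}\to0$. We use only the positions at time $1-h\le\tau$. Take a maximal $2\sqrt h$-separated set $y_1,\dots,y_m$ in $\cY$. Then $m\asymp h^{-\sk/2}$, so $m\to\infty$, $m\lesssim n$ and $n/\sqrt m\asymp M_n$. The open balls $U_l:=B(y_l,\sqrt h)$ are disjoint. Let $\zeta_l(y):=\sP^\star_y(X_{1-h}\in U_l)$. The Gaussian formula above gives
\[
\zeta_l\gtrsim1\ \text{ on }U_l\cap\cY,\qquad\zeta_l(y)\lesssim e^{-|y-y_l|^2/(Ch)}\ \text{ on }\cY .
\]
By the assumption on $\nu$, we have $\nu(\zeta_l^2)\gtrsim1/m$ and $\nu(\zeta_l)\lesssim1/m$. So $(\nu_n-\nu)(\zeta_l)$ has variance $\asymp1/(nm)$. Its fourth moment is $\lesssim(nm)^{-2}+n^{-3}m^{-1}\lesssim(nm)^{-2}$. By H\"older's inequality, its first absolute moment is $\gtrsim(nm)^{-1/2}$.

Thus $\sum_l|(\nu_n-\nu)(\zeta_l)|$ has mean $\gtrsim\sqrt{m/n}$. Changing one data point changes this sum by at most $2/n$, so its variance is $O(1/n)$ by the Efron--Stein inequality. Consider the partition formed by the $U_l$ and the complement of their union. By \eqref{eq:bar} and $m\to\infty$, with probability tending to one, the laws that $\hat\sP$ and $\sP^\star$ induce on this partition at time $1-h$ are at total variation distance $\gtrsim\sqrt{m/n}$.

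By Lemma~\ref{lem:cited}(3), a test that does not depend on the data separates them using $O(n/\sqrt m)=O(M_n)$ draws. A majority vote over a growing number of blocks of the batch makes both error probabilities vanish. Hence $\Err(\nu)\to1$.\qed

\subsection{Proof of Proposition~\ref{prop:lambda}}
The argument combines variance conservation in stochastic localization \citep{CE} with a comparison of variances in the spirit of \citet{CDV}. For bounded centered $f$, write $F_t=F_t(X_t)$ and $V_t:=\E\Var(f(X_1)\mid X_t)$. Then $V_0=\ip f{Gf}$ and $V_0-V_\tau=\ip f{Hf}$. Differentiating $\gamma_t$ gives
\begin{equation}\label{eq:grad}
\nabla F_t(z)=\frac{\mathrm{Cov}(f(X_1),X_1\mid X_t=z)}{(1-t)\eps},\qquad\text{so}\qquad\E|\nabla F_t(X_t)|^2\le\frac{R^2V_t}{(1-t)^2\eps^2}.
\end{equation}
Since $F_t(X_t)$ is a martingale, It\^o's formula gives $V_t'=-\eps\E|\nabla F_t(X_t)|^2$. This is strictly negative when $f$ is affine and not constant on $\cY$, so $\lambda_\tau>0$.

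By \eqref{eq:grad} and Gr\"onwall's inequality, $V_\tau\ge V_0e^{-R^2\tau/(\eps(1-\tau))}$. Hence $\lambda_\tau\le(1-e^{-R^2\tau/(\eps(1-\tau))})\lambda_1$. The Poincar\'e inequality and \eqref{eq:grad} give
\[
\|f\|_2^2=V_0+\Var_\mu(F_0)\le(1+C_{\rm P}R^2/\eps^2)V_0,
\]
which bounds $\lambda_1$.

Finally, let $\mu=\cN(0,I)$, and let $f(y)=v\cdot(y-\E X_1)$ for a top unit eigenvector $v$ of $\mathrm{Cov}(\nu)$. By \eqref{eq:grad} and Gaussian integration by parts,
\[
V_0=\eps\,\E[v\cdot\nabla F_0(X_0)]=\eps\,\E[(v\cdot X_0)f(X_1)]\le\eps\|f\|_2 .
\]
So $\lambda_1\ge\|f\|_2^2/V_0\ge\|f\|_2/\eps$.\qed

\section{Technical lemmas}
\begin{lemma}\label{lem:constants}
Suppose $M\le\beta n$ and $n\ge2$. There is $C=C(\mu,R,\eps,\tau,\beta)$ such that, for every $\nu$ on $B(0,R)$, we have $1-\rho^2\ge1/C$, and (A1)--(A3) hold with $B=e^{C\sqrt{\log n}}$.
\end{lemma}
\begin{proof}
The value of $C$ may change from line to line. Let $\cF$ consist of the restrictions to $\cY$ of functions in the Sobolev space $W^{d,2}(B(0,R))$, with the quotient norm. This Sobolev space is an algebra and embeds in the continuous functions, which gives (A1).

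By \eqref{eq:system}, $\phi:=|\cdot|^2/2-f^\star$ is $R$-Lipschitz and vanishes at $0$. Moreover,
\[
e^{(|y|^2/2-g^\star(y))/\eps}=\int e^{(x\cdot y-\phi(x))/\eps}\mu(\dd x).
\]
For $|y|\le R$, the integrand lies between $e^{-2R|x|/\eps}$ and $e^{2R|x|/\eps}$. Since $\mu$ is subgaussian, $g^\star$ and its derivatives up to order $d$ are bounded on $B(0,R)$, uniformly in $\nu$. For fixed $t<1$ it follows that
\[
\|\gamma_t(z,\cdot)\|\le Ce^{C|z|},\qquad\gamma_t(z,y)\ge C^{-1}e^{-C|z|}.
\]
The lower bound gives $\ip f{Gf}=\E\Var(f(X_1)\mid X_0)\ge C^{-1}\Var_\nu(f)$. The upper bound shows that $X_0$ is subgaussian under $\sP^\star_y$, uniformly in $y$ and $\nu$. The same then holds for $X_\tau$. Both are also uniformly subgaussian under every $\sQ^\alpha$. Taking $R_n=C\sqrt{\log n}$ gives (A3), and then (A2).
\end{proof}

\begin{remark}\label{rem:manifold}
Suppose that $\eps\le1$, that $\mu$ has compact support, and that $\nu$ has a density bounded below on a compact smooth $\sk$-dimensional manifold $\mathcal M$. Take $\cF=W^{\sk,2}(\mathcal M)$, and put $L:=(1+|z|)/((1-t)\eps)$. The derivatives of $\log\gamma_t(z,\cdot)$ of order $1\le j\le\sk$ are $O(L^j)$. Integrating over a ball of radius $1/L$ gives $\gamma_t\lesssim L^\sk$, and so $\|\gamma_t(z,\cdot)\|\lesssim L^{2\sk}$. We may then take $B\lesssim((d+\log n)/h^2)^\sk$, where $h=(1-\tau)\eps$ for $\tau<1$ and $h=\eps$ for $\tau=1$. The constants depend on $\mathcal M$, the density bound, the radii of the supports, and $\beta$. By \eqref{eq:goal}, the prefactor in Theorem~\ref{thm:upper} is then polynomial in $d+\log n$, $1/h$ and $1/\kappa$, with exponents $O(\sk)$.
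\end{remark}

\begin{lemma}\label{lem:chain}
Let $\mathbb P$ and $\mathbb Q$ be the laws of two $M$-step processes with the same initial law and with transition kernels $\mathbb P_i$ and $\mathbb Q_i$. Suppose that kernels $\mathbb P_i'$ satisfy $\chi^2(\mathbb P_i'\|\mathbb Q_i)\le x^2$ for every history. Then
\[
\TV(\mathbb P,\mathbb Q)\le x\sqrt M+\sum_i\E_{\mathbb P}\TV(\mathbb P_i,\mathbb P'_i).
\]
\end{lemma}
\begin{proof}
Let $\mathbb P'$ be the process with kernels $\mathbb P_i'$. Coupling it maximally with $\mathbb P$, step by step until the first disagreement, bounds $\TV(\mathbb P,\mathbb P')$ by the sum. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le Mx^2$. Now apply Pinsker's inequality.
\end{proof}

\begin{lemma}[Known results]\label{lem:cited}\leavevmode
\begin{enumerate}
\item \citep[Theorem~3.5]{Pinelis} If $(N_i)$ is a martingale in a separable Hilbert space, with $N_0=0$ and increments of norm at most $x$, then $\Pr(\max_{i\le M}\|N_i\|\ge xz\sqrt M)\le2e^{-z^2/2}$ for $z>0$.
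\item \citep[Theorem~8.11]{vdV} Let $(\nu^s)$ be differentiable in quadratic mean at $0$, with Fisher information $I>0$. For any estimators $\hat s_n$ based on $n$ draws and any $x>0$,
\[
\sup_{\mathcal H\subset\R\text{ finite}}\liminf_{n\to\infty}\max_{h\in\mathcal H}{\Pr}_{h/\sqrt n}\bigl(|\sqrt n\,\hat s_n-h|>x\bigr)\ge\Pr\bigl(|\cN(0,1/I)|>x\bigr).
\]
Randomized estimators are covered by appending an independent uniform variable to each draw.
\item \citep{VV} For every law $p$ on $m$ points and every $x\in(0,1)$, there is a test using $O(\sqrt m/x^2)$ i.i.d.\ draws that accepts $p$ with probability at least $2/3$, and rejects each $q$ with $\TV(p,q)\ge x$ with probability at least $2/3$.
\end{enumerate}
\end{lemma}

\end{document}
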